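\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}
\newcommand{\eop}{\ \rule{2mm}{2mm}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{A doubly logarithmic law for the number of positions of a mobile
nonnegative control \\ in the one-dimensional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet heat equation on $(0,1)$ with a nonnegative control whose support, an interval of length $l\le 1/2$, jumps finitely many times. We ask how many distinct positions the support needs in order to reach exactly, at a given time $T$, every free trajectory that starts above the initial state. For each $T>0$, this number lies between $\log_2\log_2(1/l)-5$ and $2\log_2\log_2(1/l)+C_T$. The same bounds hold for nonnegative multiplicative controls and nonzero nonnegative initial states. If the support must keep a fixed small distance from the endpoints, the order becomes $\log(1/l)$. Positions may be revisited, and the number of jumps is not estimated.
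\end{abstract}

{\bf AMS(MOS) subject classifications.} 35K05, 93B05, 11J13.

\section{Problem setting}

This paper is concerned with how little of the space domain a mobile control of one sign has to visit. The two systems under study are those of Fern\'andez and Khapalov \cite{FK}:
$$
\left\{\begin{array}{ll}
y_t=y_{xx}+u(x,t)\chi_{\omega(t)}(x) & \mbox{in } Q_T=(0,1)\times(0,T),\\
y(0,t)=y(1,t)=0,\quad y(\cdot,0)=y_0, &
\end{array}\right.\eqno(S1)
$$
and
$$
\left\{\begin{array}{ll}
y_t=y_{xx}+v(x,t)\,y\,\chi_{\omega(t)}(x) & \mbox{in } Q_T,\\
y(0,t)=y(1,t)=0,\quad y(\cdot,0)=y_0. &
\end{array}\right.\eqno(S2)
$$
Here $\omega(t)=(r(t),r(t)+l)$, the length $l\in(0,1/2]$ is given, and $r:[0,T]\to[0,1-l]$ is piecewise constant with finitely many jumps. We always take $y_0\in L^2_+(0,1)$, $u\in L^2_+(Q_T)$ and $v\in L^\infty_+(Q_T)$, where the subscript $+$ indicates nonnegative functions.

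We write $S(t)$ for the Dirichlet heat semigroup and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(0,1)$. The eigenfunctions and eigenvalues are $\phi_k(x)=\sin(k\pi x)$ and $\lambda_k=k^2\pi^2$.

The values of $r$ will be called {\em positions}. For a finite nonempty set $R\subset[0,1-l]$, put
\[ \omega_R=\bigcup_{\rho\in R}(\rho,\rho+l). \]
Let $F^+_{1,y_0,R}(T)$ and $F^+_{2,y_0,R}(T)$ be the sets of final states $y(\cdot,T)$ of $(S1)$ and $(S2)$, over all nonnegative controls and all $r$ with values in $R$. Solutions of $(S2)$ are nonnegative, so the choice $u=vy$ shows that
\begin{equation}\label{incl}
F^+_{2,y_0,R}(T)\subset F^+_{1,y_0,R}(T)=S(T)y_0+F^+_{1,0,R}(T).
\end{equation}

A nonnegative control can only raise the state, and the smoothing of the equation rules out exact controllability to arbitrary targets. It is therefore natural to aim at the free trajectories issued from larger initial data, that is, at the states $S(T)(y_0+g)$ with $g\ge0$. We say that $R$ is {\em sufficient at time $T$} if
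\begin{equation}\label{suff}
S(T)g\in F^+_{1,0,R}(T)\qquad\mbox{for every } g\in L^2_+(0,1).
\end{equation}
Equivalently, every nonnegative temperature can be brought exactly to zero at time $T$ by cooling alone. The set $R$ is the same for all $g$, while $u$ and $r$ may depend on $g$. We denote by $n(l,T)$ the least cardinality of a sufficient set. Without the sign constraint one position would do, so $n(l,T)$ measures the price of that constraint.

It was proved in \cite{FK} that, when all positions are allowed, the final states of $(S1)$ are dense in $S(T)y_0+L^2_+(0,1)$ for every $T>0$. The same holds for $(S2)$ if $y_0\not\equiv0$, and the property fails for a static support. The construction in \cite{FK} covers the domain with $\lceil1/l\rceil$ positions, as does its recent extension to quasilinear equations by Liu \cite{Liu}. Pouchol, Tr\'elat and Zhang \cite{PTZ} obtained nonnegative approximate controllability with moving supports of small measure and free shape. They also showed that it fails for small $T$ if the supports avoid a fixed ball.

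Exact controllability with nonnegative controls was studied by Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and by Pighin and Zuazua \cite{PZ}. Those results require a long time and a target whose own control is bounded below by a positive constant, which leaves room for corrections of either sign. The targets in (\ref{suff}) have zero control. To our knowledge, $n(l,T)$ has not been estimated before.

Several of our tools have classical sources. The obstruction created by an eigenvector of one sign goes back, in finite dimension, to Brammer \cite{Br}. Our arithmetic arguments are modelled on two results about lattice polytopes with one interior lattice point: the doubly exponential volume bound of Hensley \cite{He}, and the examples that Zaks, Perles and Wills \cite{ZPW} built from Sylvester's sequence. The maximal term and central index of Section 4 come from Wiman--Valiron theory \cite{Ha}. The passage from $(S1)$ to $(S2)$ through $v=u/y$ is taken from \cite{FK}.

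\section{Main results}

Our first result shows that no bounded number of positions works for all lengths $l$, however long the time.

\begin{theorem}[{\bf Lack of controllability with few positions}]\label{T1}
Suppose that $\#R\le\log_2\log_2(1/l)-5$. For every $T>0$ and $y_0\in L^2_+(0,1)$, the state $S(T)(y_0+\phi_1)$ lies outside the $L^2$-closures of $F^+_{1,y_0,R}(T)$ and $F^+_{2,y_0,R}(T)$.
\end{theorem}

This very slow growth is the true one, in any prescribed time.

\begin{theorem}[{\bf Exact controllability to larger trajectories}]\label{T2}
For every $T>0$ there is a constant $C_T$ with the following property. For each $l\in(0,1/2]$ there is a set $R$ with
\[ \#R\le 2\log_2\log_2(1/l)+C_T \]
such that $S(T)(y_0+g)\in F^+_{1,y_0,R}(T)$ for all $y_0,g\in L^2_+(0,1)$. If $y_0\not\equiv0$, this state also belongs to $F^+_{2,y_0,R}(T)$.
\end{theorem}

\begin{corollary}
For all $T>0$ and $l\in(0,1/2]$,
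\[ \log_2\log_2(1/l)-5\;<\;n(l,T)\;\le\;2\log_2\log_2(1/l)+C_T. \]
\end{corollary}

For fixed $T$, the control thus needs to visit only a set of measure $O(l\log\log(1/l))$ as $l\to0$. The dependence of $C_T$ on $T$ cannot be removed (Section \ref{short}). We do not determine the best leading constant between $1$ and $2$.

The double logarithm depends on access to the endpoints. Let $n_\delta(l,T)$ be the least cardinality of a set $R$ that is sufficient at time $T$ and satisfies $\omega_R\subset(\delta,1-\delta)$.

\begin{theorem}[{\bf Supports away from the endpoints}]\label{T3}
For every $T>0$ there are $\delta_T,C_T>0$ such that, for all $\delta,l\in(0,\delta_T]$,
\[ \frac{\log(1/l)}{2\log(33/\delta)}\;<\;n_\delta(l,T)\;\le\;7\log(1/l)+C_T. \]
\end{theorem}

Both upper bounds come from a property of the uncontrolled equation. Define
\[ q_1=2,\qquad q_{j+1}=\tfrac12\,q_j(q_j+2), \]
so that $(q_j)=(2,4,12,84,3612,\ldots)$ and $q_j/2+1$ is Sylvester's sequence. Put
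\[ X=\Big\{\frac1{q_j},\ \frac1{q_j+2}:\ j\ge1\Big\}\cup\{\sqrt2-1,\ 2-\sqrt2\}, \]
\[ Y=\{\tfrac12+(\tfrac67)^i:\ i\ge10\},\qquad G_N=\{i/N:\ 1\le i<N\}. \]

\begin{theorem}[{\bf Propagation of positivity}]\label{T4}
For every $T>0$ there is an integer $N=N(T)\ge4$ with the following property. Let $p(\cdot,s)=S(s)p_0$, where $p_0\in L^2(0,1)$ is nonzero and may change sign. If $p\ge0$ on $(X\cup G_N)\times(0,T)$, or if $p\ge0$ on $(Y\cup G_N)\times(0,T)$, then $p(x,T)>0$ for all $x\in(0,1)$.
\end{theorem}

We will use two known facts. The first is contained in \cite[Theorem 3.1]{FZ}. The second follows from the strong maximum principle and Hopf's lemma \cite[Chapter 3]{PW}.

\begin{theorem}[{\bf Bounded null controls and strict positivity}]\label{T5}
\mbox{}
\begin{itemize}
\item[i)] Let $\theta>0$ and let $\omega'\subset(0,1)$ be a nonempty open interval. There is $C>0$ such that every $h\in L^2(0,1)$ is driven to zero at time $\theta$ by a source that vanishes outside $\omega'\times(0,\theta)$ and has $L^\infty$-norm at most $C\|h\|_{L^2}$.
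\item[ii)] If $h\in L^2_+(0,1)$ is nonzero, then $(S(t)h)(x)$ is continuous and positive on $(0,1)\times(0,\infty)$. For each $t>0$ there is $c>0$ with $S(t)h\ge c\,\phi_1$.
\end{itemize}
\end{theorem}

\section{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}.}

In this section we take Theorem \ref{T4} for granted. Its proof, in Section 4, uses nothing from here.

\subsection{Proof of Theorem \ref{T1}.}

We look for a higher eigenfunction that is positive on all of $\omega_R$. Let $n=\#R$ and $d(x)=\min\{x,1-x\}$. Number the centres $x_1,\ldots,x_n$ of the intervals so that the numbers $d_i=d(x_i)$ are nonincreasing. Note that $d_i\ge l/2$. Put
\[ N_i=\lceil 32/d_i\rceil,\qquad D_0=1,\qquad D_j=N_1\cdots N_j. \]

\begin{proposition}\label{P1}
Suppose that some $j\in\{0,\ldots,n\}$ satisfies
\begin{itemize}
\item[a)] $j=n$ or $d_{j+1}\le1/(12D_j)$, and
\item[b)] $lD_j^2\le1$.
\end{itemize}
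Then, for every $T>0$, $S(T)\phi_1$ is not in the closure of $F^+_{1,0,R}(T)$.
\end{proposition}

{\bf Proof of Proposition \ref{P1}.} Divide the $i$-th side of $[0,1)^j$ into $N_i$ equal parts. This gives $D_j$ boxes, so two of the points $a(x_1,\ldots,x_j)$ mod $1$, $a=0,\ldots,D_j$, share a box. Hence there is an integer $1\le m\le D_j$ with
\[ \dist(mx_i,\mathbb Z)\le d_i/32,\qquad i\le j. \]
(If $j=0$, take $m=1$.) Let $k=2m+1$, so that $3\le k\le3D_j$. We claim that
\begin{equation}\label{pos}
\phi_k\ge\tfrac12\phi_1\quad\mbox{on }\omega_R.
\end{equation}

Let $x$ belong to the $i$-th interval, and suppose first that $i\le j$. Then $d_i\ge32/D_j$, and b) gives $l\le ml\le1/D_j\le d_i/32$. It follows that $\dist(mx,\mathbb Z)\le d_i/16$ and $d(x)\ge d_i/2$. Therefore
\[ |\phi_k(x)-\phi_1(x)|\le2\pi\dist(mx,\mathbb Z)\le d_i/2\le d(x)\le\tfrac12\phi_1(x). \]
If $i>j$, then a) gives $d(x)\le2d_i\le1/(6D_j)$, so $k\,d(x)\le1/2$. As $k$ is odd,
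\[ \phi_k(x)=\sin(k\pi d(x))\ge\sin(\pi d(x))=\phi_1(x). \]
This proves (\ref{pos}).

For any solution of $(S1)$ with $y_0=0$, $u\ge0$ and positions in $R$, we now have
\[ \langle y(\cdot,T),\phi_k\rangle=\int_0^T\!\!\int_{\omega(t)}e^{-\lambda_k(T-t)}u\,\phi_k\,dx\,dt
\ \ge\ \tfrac12e^{-\lambda_kT}\langle y(\cdot,T),\phi_1\rangle. \]
The inequality between the outer terms passes to the closure, and $S(T)\phi_1$ violates it.\eop

\medskip
To prove Theorem \ref{T1}, let $j$ be the smallest index that satisfies a). For $1\le i\le j$ we have $d_i>1/(12D_{i-1})$, hence $N_i\le384D_{i-1}$ and
\[ 384D_i\le(384D_{i-1})^2. \]
By the hypothesis on $n$,
\[ D_j^2\le384^{2^{n+1}}\le2^{2^{n+5}}\le1/l. \]
Thus b) holds too, and the theorem follows from Proposition \ref{P1} and (\ref{incl}).\eop

\subsection{Proof of Theorem \ref{T2} for system $(S1)$.}

A separation argument normally yields only approximate controllability. Here it yields exact controllability, because the cone of states that nonnegative controls drive to zero has interior points.

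\begin{proposition}\label{P2}
Let $N=N(T/2)$ be given by Theorem \ref{T4}, and suppose that $\omega_R$ contains $X\cup G_N$ or $Y\cup G_N$. Then $R$ is sufficient at time $T$. The controls can be chosen bounded and supported in a compact subset of $(0,1)\times(0,T]$.
\end{proposition}

{\bf Proof of Proposition \ref{P2}.} Put $\theta=T/2$. Choose $\alpha<\beta$ with $[\alpha,\beta]\subset(\rho,\rho+l)$ for some $\rho\in R$, and let $b=\pi/(\beta-\alpha)$. Define $\psi(x)=\sin^2(b(x-\alpha))$ on $[\alpha,\beta]$ and $\psi=0$ elsewhere. Then $\psi\in W^{2,\infty}(0,1)$ and
\[ \psi''+4b^2\psi=2b^2\chi_{(\alpha,\beta)}. \]
The function $z(x,t)=-(1-t/\theta)e^{-4b^2t}\psi(x)$ goes from $-\psi$ to $0$ in time $\theta$, and
\[ z_t-z_{xx}=e^{-4b^2t}\Big(\frac{\psi}{\theta}+2b^2\Big(1-\frac t\theta\Big)\chi_{(\alpha,\beta)}\Big). \]
This source is bounded, nonnegative and supported in $[\alpha,\beta]$. On the middle third $\omega'$ of $(\alpha,\beta)$ it is bounded below by a positive constant. It therefore stays nonnegative when we add the null control of Theorem \ref{T5}-i) for a small $h$.

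Consequently, all states in some open $L^2$-ball $B$ centred at $-\psi$ are driven to zero in time $\theta$ by bounded nonnegative controls supported in $[\alpha,\beta]$. By scaling, the same is true of the open convex cone ${\cal D}=\bigcup_{c>0}cB$.

Let $\Lambda f$ be the state at time $\theta$ produced from rest by a source $f$. Consider the convex cone
\[ {\cal K}=\{\Lambda f:\ f\in C_c(\omega_R\times(0,\theta)),\ f\ge0\}, \]
in which all positions are used simultaneously. Fix a nonzero $g\in L^2_+(0,1)$, the case $g=0$ being trivial. We claim that ${\cal K}-S(\theta)g$ meets ${\cal D}$.

If it does not, the Hahn--Banach theorem gives $p_0\ne0$ with
\[ \langle p_0,h\rangle\le\langle p_0,\Lambda f\rangle-\langle p_0,S(\theta)g\rangle
\qquad\mbox{for all } h\in{\cal D},\ \Lambda f\in{\cal K}. \]
Put $p(\cdot,s)=S(s)p_0$. Scaling $f$, we find
\[ 0\le\langle p_0,\Lambda f\rangle=\int_0^\theta\!\!\int_0^1f(x,t)\,p(x,\theta-t)\,dx\,dt, \]
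so $p\ge0$ on $\omega_R\times(0,\theta)$. By Theorem \ref{T4}, $p(\cdot,\theta)>0$ in $(0,1)$. But taking $f=0$ and letting $h\to0$ in ${\cal D}$ gives $\langle p(\cdot,\theta),g\rangle\le0$. This contradiction proves the claim.

Fix an admissible $f$ with $\Lambda f-S(\theta)g\in{\cal D}$. It remains to use one position at a time. Let $R=\{\rho_1,\ldots,\rho_n\}$ and write $f=\sum_if_i$, where $f_i\ge0$ is measurable and vanishes for $x\notin(\rho_i,\rho_i+l)$. Divide $(0,\theta)$ into $nM$ equal intervals. On those whose index is congruent to $i$ mod $n$, take $r=\rho_i$ and $u_M=nf_i$.

As $M\to\infty$, $u_M\to f$ weakly in $L^2$. The operator $\Lambda$ is bounded from $L^2(Q_\theta)$ into $H_0^1(0,1)$, hence compact into $L^2(0,1)$. Since ${\cal D}$ is open, $\Lambda u_M-S(\theta)g\in{\cal D}$ for large $M$.

We use $u_M$ on $(0,\theta)$, and on $(\theta,T)$ the control that drives this element of ${\cal D}$ to zero. The resulting control steers $-g$ to $0$. By linearity it steers $0$ to $S(T)g$.\eop

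\medskip
We now count positions. The recursion gives $q_{j+1}/2\ge(q_j/2)^2$ and $q_{j+1}/2+1\le(q_j/2+1)^2$. Since $q_1=2$ and $q_2=4$, it follows that
\begin{equation}\label{growth}
2^{2^{j-2}}\le q_j\le2^{2^j},\qquad j\ge1.
\end{equation}
Thus $q_j\le1/l$ forces $j\le\log_2\log_2(1/l)+2$, and $X$ has at most $2\log_2\log_2(1/l)+6$ points in $[l,1)$.

Cover each of these points, and each point of $G_N$, by one interval of length $l$. The single interval $(0,l)$ covers the rest of $X$. Proposition \ref{P2} and (\ref{incl}) give the assertion with $C_T=N(T/2)+6$.\eop

\subsection{Proof of Theorem \ref{T2} for system $(S2)$.}

Let $u,r$ be the controls just constructed, and let $y$ solve $(S1)$ with a nonzero initial state $y_0\in L^2_+(0,1)$. Then $y(\cdot,t)\ge S(t)y_0$. By Theorem \ref{T5}-ii), $y$ is bounded below by a positive constant on the compact support of $u$. Put $v=u/y$ on that support and $v=0$ elsewhere. Then $v\in L^\infty_+(Q_T)$, the same function $y$ solves $(S2)$, and $y(\cdot,T)=S(T)(y_0+g)$.\eop

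\subsection{Proof of Theorem \ref{T3}.}

If $\omega_R\subset(\delta,1-\delta)$ and $\#R=n$, then $D_n\le(33/\delta)^n$. When $2n\log(33/\delta)\le\log(1/l)$, Proposition \ref{P1} applies with $j=n$, and $R$ is not sufficient. This is the lower bound.

For the upper bound, let $N=N(T/2)$ and $\delta_T=1/(2N)$. The interval $(\frac12,\frac12+l)$ contains all the points of $Y$ except at most $\log(1/l)/\log(7/6)\le7\log(1/l)$ of them. Centre one interval of length $l$ at each exceptional point and at each point of $G_N$. For $\delta,l\le\delta_T$, all these intervals lie in $(\delta,1-\delta)$, and Proposition \ref{P2} applies.\eop

\subsection{The dependence on the time.}\label{short}

For fixed $l$, we have $n(l,T)\ge1/l$ when $T$ is small. The argument is a duality obstruction of the kind used in \cite{FK,PTZ}.

If $\#R<1/l$, then $\omega_R$ misses an interval $(x_0-h,x_0+h)\subset(0,1)$, with $h>0$ depending only on $l$. Choose $\epsilon=\epsilon(l)>0$ so that
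\[ H(x)=(\cos\pi x-\cos\pi x_0)^2-\epsilon \]
is at least $\epsilon$ outside that interval. The function $p_0=H\phi_1$ is a combination of $\phi_1,\phi_2,\phi_3$ with bounded coefficients, so $S(s)p_0=(H+O(s))\phi_1$ uniformly.

For $T$ small in terms of $l$, we thus have $S(s)p_0\ge0$ on $\omega_R$ for all $s\le T$, while $(S(T)p_0)(x_0)<0$. Every element of $F^+_{1,0,R}(T)$ then has nonnegative scalar product with $p_0$. However, $\langle S(T)g,p_0\rangle<0$ for a nonzero $g\ge0$ supported near $x_0$. Hence $R$ is not sufficient.

\section{Proof of Theorem \ref{T4}.}

Write $p(x,s)=\sum_{k\ge1}c_ke^{-\lambda_ks}\phi_k(x)$ and put
\[ \mu_k(s)=|c_k|e^{-\lambda_ks},\qquad \mu(s)=\max_k\mu_k(s). \]
The {\em central index} $\nu(s)$ is the smallest $k$ at which the maximum is attained. It is nonincreasing in $s$, because higher modes decay faster. The heart of the proof is the following bound, which does not depend on $p_0$.

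\begin{proposition}\label{P3}
For every $T>0$ there is $K$ such that $\nu(T/2)\le K$ for each nonzero solution $p$ that is nonnegative on $X\times(0,T)$ or on $Y\times(0,T)$.
\end{proposition}

We first deduce the theorem from it. Suppose that no $N\ge4$ has the required property, and let $p_N$ be a counterexample for each $N$. After normalization,
\[ p_N(x,s)=\sum_kb_k^Ne^{-\lambda_k(s-T/2)}\phi_k(x), \]
where $|b_k^N|\le1$ for all $k$, with equality for some $k\le K$. Along a subsequence, $b^N_k\to b_k$ for every $k$, and the $b_k$ are not all zero. Let $p$ be the corresponding solution for $s>T/2$.

Since $|\phi_k|\le k\phi_1$, we have $p_N(\cdot,s)/\phi_1\to p(\cdot,s)/\phi_1$ uniformly in $(0,1)$ for each $s>T/2$. The mesh of $G_N$ tends to zero, so $p(\cdot,3T/4)\ge0$. This function is nonzero, and Theorem \ref{T5}-ii) gives $p(\cdot,T)\ge c\,\phi_1$ with $c>0$. Hence $p_N(\cdot,T)>0$ in $(0,1)$ for large $N$ in the subsequence, a contradiction.\eop

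\medskip
To prove Proposition \ref{P3}, we will add up the times during which $\nu$ takes large values. A single index $k$ can last at most $O(\log k/k)$, but these bounds are not summable. We will show that, outside a sparse set of indices, a whole block of about $\log^2k$ consecutive indices lasts only $O(\log\log k/k)$.

\subsection{Auxiliary results on the set $X$.}

Each $q_j$ is even and divides $q_{j+1}$, and
\begin{equation}\label{egy}
\frac1{q_j}=\frac1{q_j+2}+\frac1{q_{j+1}}.
\end{equation}

\begin{proposition}\label{P4}
For every $k\ge2$ there are $x_+,x_-\in X$ with $\phi_k(x_+)\ge k^{-2}$ and $\phi_k(x_-)\le-k^{-2}$.
\end{proposition}

{\bf Proof of Proposition \ref{P4}.} If $k$ is even, $\phi_k$ takes opposite values at $\sqrt2-1$ and $2-\sqrt2$. Let $a$ be the integer nearest to $k\sqrt2$. The modulus of these values is at least
\[ 2|k\sqrt2-a|=\frac{2|2k^2-a^2|}{k\sqrt2+a}\ge\frac1{2k}\ge k^{-2}. \]

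For odd indices, let $X_J=\{1/q_j:j\le J\}\cup\{1/(q_j+2):j<J\}$. We show by induction on $J$ that, for every odd integer $\kappa$ of either sign,
\begin{equation}\label{cong}
\sin(\kappa\pi x)>0\ \mbox{ for all }x\in X_J\quad\Longrightarrow\quad\kappa\equiv1\pmod{2q_J}.
\end{equation}
For $J=1$, the condition $\sin(\kappa\pi/2)>0$ means that $\kappa\equiv1\pmod4$.

Assume (\ref{cong}) for $J$, and suppose that the sines are positive on $X_{J+1}$. The residues $\alpha$ and $\beta$ of $\kappa/(q_J+2)$ and $\kappa/q_{J+1}$ modulo $2$ then lie in $(0,1)$. By (\ref{egy}) and the induction hypothesis, $\alpha+\beta\equiv1/q_J\pmod2$. As $0<\alpha+\beta<2$, we get $\alpha+\beta=1/q_J$.

Now $\alpha$ and $\beta$ are positive integer multiples of $1/(q_J+2)$ and $1/q_{J+1}$ respectively. By (\ref{egy}), both multiples must equal one. In particular $\kappa\equiv1\pmod{2q_{J+1}}$, which completes the induction.

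Given an odd $k\ge3$, let $J$ be the smallest index with $q_J\ge k$. Then $J\ge2$ and $q_{J-1}\le k-1$, so $q_J\le k^2$. Neither $k$ nor $-k$ is congruent to $1$ modulo $2q_J$. By (\ref{cong}), $\phi_k$ is neither positive throughout $X_J$ nor negative throughout $X_J$. Finally, the points of $X_J$ are reciprocals of even integers not exceeding $q_J$. Since $k$ is odd, $|\phi_k|\ge2/q_J\ge k^{-2}$ on $X_J$.\eop

\medskip
Given $\eta>0$, call an integer $k\in[2^m,2^{m+1})$ {\em resonant} if, for some sign $\epsilon\in\{-1,1\}$,
\[ \epsilon\,\phi_k(x)\ge-\eta\qquad\mbox{for all }x\in X\mbox{ with }x\le m^{-6}. \]

\begin{proposition}\label{P5}
There are absolute constants $\eta\in(0,1/4]$ and $C$ such that, for all large $m$, the interval $[2^m,2^{m+1})$ contains at most $C\,2^m(\log m/m)^4$ resonant integers.
\end{proposition}

{\bf Proof of Proposition \ref{P5}.} Fix an integer $L$ with $L!>8^L$. For $\eta\ge0$, let $E_\eta$ be the set of $\xi\in[0,2)^L$ such that
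\[ \sin\pi\xi_i\ge-\eta\quad(1\le i\le L),\qquad \sin\pi(\xi_i-\xi_{i+1})\ge-\eta\quad(1\le i<L). \]
Up to a null set, $E_0=\{1\ge\xi_1\ge\cdots\ge\xi_L\ge0\}$. Its probability for the uniform distribution is $2^{-L}/L!<16^{-L}$. Since $E_\eta$ decreases to $E_0$ as $\eta\to0$, we can fix $\eta\in(0,1/4]$ so that $E_{2\eta}$ has probability at most $16^{-L}$.

Let $j_0$ be the first index with $q_{j_0}\ge m^6$, and let $j_1$ be the last index with $2q_{j_1}\le2^m$. By (\ref{growth}),
\[ j_0\le\log_2\log_2(m^6)+3,\qquad j_1\ge\log_2(m-1)-1. \]
For large $m$ we therefore have $j_1>j_0$ and
\begin{equation}\label{levels}
16^{-(j_1-j_0)}\le C(\log m/m)^4.
\end{equation}

Call a residue class $\kappa$ modulo $2q_{j_1}$ {\em exceptional} if $\sin(\kappa\pi x)\ge-\eta$ at all the points
\[ x=1/q_j\quad(j_0<j\le j_1),\qquad x=1/(q_j+2)\quad(j_0<j<j_1). \]
This is well defined by (\ref{egy}). All these points belong to $X\cap(0,m^{-6}]$.

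Choose $\kappa$ uniformly at random. For $j_0<j\le j_1$, let $b_j=q_j/q_{j-1}\ge m^6/2$ and write
\[ (\kappa\bmod2q_j)=(\kappa\bmod2q_{j-1})+2q_{j-1}e_j,\qquad e_j\in\{0,\ldots,b_j-1\}. \]
The mixed-radix digits $e_j$ are independent and uniform. The residue of $\kappa/q_j$ modulo $2$ lies in $[2e_j/b_j,2(e_j+1)/b_j)$.

Put $\xi_j=2(e_j+U_j)/b_j$, where the $U_j$ are further independent variables, uniform on $[0,1)$. The $\xi_j$ are then independent and uniform on $[0,2)$, and $\xi_j$ is within $4m^{-6}$ of the residue of $\kappa/q_j$.

Suppose that $\kappa$ is exceptional and $8\pi m^{-6}\le\eta$. By (\ref{egy}), every group of $L$ consecutive $\xi_j$ belongs to $E_{2\eta}$. There are $\lfloor(j_1-j_0)/L\rfloor$ disjoint such groups. Hence the proportion of exceptional classes is at most $16^{L-(j_1-j_0)}$.

If $k$ is resonant, then $k$ or $-k$ lies in an exceptional class. The interval $[2^m,2^{m+1})$ is covered by complete periods of total length at most $2^{m+1}$. It therefore contains at most $2^{m+2}\,16^{L-(j_1-j_0)}$ resonant integers, and (\ref{levels}) finishes the proof.\eop

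\medskip
From now on, $\eta$ is the constant of Proposition \ref{P5}.

\subsection{Auxiliary results on the central index.}

Let $0\le w\le k/2$ be integers, and suppose that $|\nu(s)-k|\le w$ on an interval $[\sigma-\tau,\sigma+\tau]\subset(0,\infty)$. Then
\begin{equation}\label{decay}
\mu_i(\sigma)\le\mu(\sigma)\,e^{-k\tau(|i-k|-w)}\qquad\mbox{whenever }|i-k|>w.
\end{equation}
Indeed, for $i>k+w$, comparison with the maximal term at time $\sigma-\tau$ gives
\[ \mu_i(\sigma)\le\mu(\sigma)e^{-(\lambda_i-\lambda_{k+w})\tau}. \]
For $i<k-w$, comparison at time $\sigma+\tau$ gives
\[ \mu_i(\sigma)\le\mu(\sigma)e^{-(\lambda_{k-w}-\lambda_i)\tau}. \]
In both cases the difference of eigenvalues is at least $\frac12\pi^2k(|i-k|-w)$, and (\ref{decay}) follows.

The next result says that, if the central index lingers in a block, then at some moment $p$ is locally close to a single sinusoid. The modes of the block may nearly cancel at the place in question, so this moment has to be chosen with care.

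\begin{proposition}\label{P6}
There is an absolute constant $w_0$ with the following property. Let $w\ge w_0$ and $k\ge w^5$ be integers, and let $x_0\in[0,1)$. Suppose that $|\nu-k|\le w$ on an interval $J\subset(0,\infty)$ of length greater than $10(\log w)/k$. Then there are $s\in J$, $A>0$ and $\vartheta\in\mathbb R$ such that
\[ |p(x,s)-A\sin(k\pi x+\vartheta)|\le\eta A\qquad\mbox{for }x\in[0,1],\ |x-x_0|\le w^{-3}. \]
If $x_0=0$, we can take $\vartheta\in\{0,\pi\}$.
\end{proposition}

{\bf Proof of Proposition \ref{P6}.} Let $\sigma$ be the midpoint of $J$ and let $\tau=5(\log w)/k$. Normalize $p$ so that $\mu(\sigma)=1$. For $j>-k$, put
\[ \gamma_j=c_{k+j}\,e^{-\lambda_{k+j}\sigma}e^{{\rm i}j\pi x_0}. \]
Some $\gamma_j$ with $|j|\le w$ has modulus one. By (\ref{decay}), $|\gamma_j|\le w^{-5|j|/2}$ for $|j|>2w$.

We will take $s=\sigma+a/(2\pi^2k)$ with $0\le a\le\log2$, so that $s\in J$. With $h=x-x_0$, we have
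\[ e^{\lambda_k(s-\sigma)}p(x,s)={\rm Im}\big(e^{{\rm i}k\pi x}\Phi(h)\big),\qquad
\Phi(h)=\sum_j\gamma_j\,e^{-ja}\exp\Big({\rm i}\pi hj-\frac{aj^2}{2k}\Big). \]
For large $w$, the terms with $|j|>2w$ contribute to $\Phi$ at most
\begin{equation}\label{tail}
2\sum_{j>2w}(2w^{-5/2})^j\le2\cdot4^w\,w^{-5w}.
\end{equation}

For the other terms, write
\[ P(z)=\sum_{|j|\le2w}\gamma_je^{jz}=e^{-2wz}W(e^z), \]
where $W$ is a nonzero polynomial of degree at most $4w$. Let $z_i$ denote its roots, with multiplicity. The real numbers within distance $1/(20w)$ of some root form a set of measure at most $2/5$. We can therefore choose $\xi\in[1/2,1]$ with $|\xi-z_i|\ge1/(20w)$ for all $i$. We set $a=-\log\xi$.

This choice gives two estimates. First, $|W(z)/W(\xi)|\le(1+40w)^{4w}$ on the unit circle. The maximum of $|W|$ on that circle is at least $1$, because $W$ has a coefficient of modulus one. Hence
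\begin{equation}\label{low}
|P(-a)|\ge|W(\xi)|\ge(41w)^{-4w}.
\end{equation}
Second,
\[ \frac{P(-a+\zeta)}{P(-a)}=e^{-2w\zeta}\prod_i\Big(1+\frac{\xi}{\xi-z_i}(e^\zeta-1)\Big). \]
The Taylor coefficients of each factor in the product are bounded in modulus by those of $e^{20w\zeta}$. Since $2w+80w^2\le82w^2$, we obtain
\begin{equation}\label{der}
|P^{(n)}(-a)|\le(82w^2)^n\,|P(-a)|,\qquad n\ge0.
\end{equation}

The terms of $\Phi(h)$ with $|j|\le2w$ add up to
\[ \sum_{n,n'\ge0}\frac{({\rm i}\pi h)^n}{n!}\,\frac{(-a/(2k))^{n'}}{n'!}\,P^{(n+2n')}(-a). \]
By (\ref{der}), this sum differs from $P(-a)$ by at most
\[ |P(-a)|\Big(\exp\Big(82\pi w^2|h|+\frac{(82w^2)^2}{2k}\Big)-1\Big). \]
This is $O(1/w)\,|P(-a)|$, since $|h|\le w^{-3}$ and $k\ge w^5$. By (\ref{low}), the tail (\ref{tail}) is at most $2(4\cdot41^4/w)^w\,|P(-a)|$.

Thus $|\Phi(h)-P(-a)|\le\eta|P(-a)|$ once $w_0$ is large. The conclusion follows with $Ae^{{\rm i}\vartheta}=e^{-\lambda_k(s-\sigma)}P(-a)$. If $x_0=0$, this number is real.\eop

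\subsection{Proof of Proposition \ref{P3}.}

For a set $I$ of consecutive integers, $\{s\in(0,T):\nu(s)\in I\}$ is an interval. Denote its length by $t(I)$. Let $I_m$ be the set of integers in $[2^m,2^{m+1})$. We will find absolute constants $C$ and $m_0$ such that
\begin{equation}\label{dyadic}
t(I_m)\le C\,\frac{\log m}{m^2},\qquad m\ge m_0.
\end{equation}
This suffices. Indeed, choose $M\ge m_0$ so that the sum of these bounds over $m\ge M$ is less than $T/2$. Since $\nu$ is nonincreasing, it follows that $\nu(T/2)<2^M$.

Let $m$ be large and $w=m^2$, so that $w\ge w_0$ and $2^m\ge w^5$. Divide $I_m$ into at most $2^{m+1}/m^2$ blocks, each of at most $w$ consecutive integers. Call a block $I$ {\em slow} if $t(I)>10\cdot2^{-m}\log w$. The other blocks contribute at most $40(\log m)/m^2$ to $t(I_m)$. Proposition \ref{P6} applies to every $k$ in a slow block, with $J\subset(0,T)$.

\subsubsection{The set $X$.}

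Suppose that $p\ge0$ on $X\times(0,T)$. Proposition \ref{P6} with $x_0=0$ shows that every $k$ in a slow block is resonant.

Moreover, each $k\ge2$ satisfies
\begin{equation}\label{single}
t(\{k\})\le8(\log k)/k.
\end{equation}
Otherwise, (\ref{decay}) with $w=0$ and $\tau=4(\log k)/k$ would give a time $\sigma\in(0,T)$ and a sign $\epsilon$ such that
\[ \Big|\frac{p(x,\sigma)}{\mu(\sigma)}-\epsilon\,\phi_k(x)\Big|\le\frac2{k^4-1}<k^{-2}\qquad\mbox{for all }x\in[0,1]. \]
By Proposition \ref{P4}, $p(\cdot,\sigma)$ would then be negative at a point of $X$.

By Proposition \ref{P5} and (\ref{single}), the slow blocks contribute to $t(I_m)$ at most
\[ C\,2^m\Big(\frac{\log m}{m}\Big)^4\cdot\frac{8\log(2^{m+1})}{2^m}=O\Big(\frac{(\log m)^4}{m^3}\Big). \]
This proves (\ref{dyadic}) for $X$.

\subsubsection{The set $Y$.}

Suppose that $p\ge0$ on $Y\times(0,T)$. We show that there are no slow blocks for large $m$. If $k$ belongs to one, apply Proposition \ref{P6} with $x_0=1/2$. Whatever the phase $\vartheta$, there is $b\in[2,4]$ such that
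\[ \sin\big(k\pi(\tfrac12+h)+\vartheta\big)\le-\tfrac12\qquad\mbox{for }\ \frac bk\le h\le\frac{b+2/3}{k}. \]
The ratio of the endpoints of this interval is at least $7/6$, so it contains a number $h=(6/7)^i$. For large $m$ we have $h\le5/k\le w^{-3}$ and $i\ge10$. Then $\frac12+h\in Y$ and
\[ p(\tfrac12+h,s)\le A(\eta-\tfrac12)<0, \]
a contradiction. Hence (\ref{dyadic}) holds for $Y$ as well. This completes the proof of Proposition \ref{P3}, and with it that of Theorem \ref{T4}.\eop

\end{document}
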